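# A Half-Turn Law for Shared-Target Training: Sharp Limits on the Turning of PCA-Projected Optimization Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng et al. (2026) compare Cross-Behavior Policy Optimization (CBPO) with two-stage post-training by projecting checkpoints onto two principal components and summing the turning angles. They obtain 58.20° and 368.75°. We ask which values a single regression target can produce. For gradient descent on any least-squares loss, with step sizes below the inverse curvature, we prove that the run's PCA plot is **always a convex arc**. No corner exceeds 90°, the cumulative turn is below 180°, and it never exceeds the turn measured with more components. This holds for every dimension, spectrum, and choice of checkpoints, although the unprojected path can turn arbitrarily much. With $k$ components, the checkpoints are the vertices of a cyclic polytope and the turn is below $(k-1)\cdot180^\circ$. The same laws hold for linearized CBPO with a growing replay buffer that is fitted in each round, where the turn is also at least $(k-1)\cdot90^\circ$. These constants are optimal. A single switch of training set can break every upper bound, and so can sharing the projection with a second run.

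## 1 Introduction

Principal component analysis (PCA) of checkpoints is a standard way to view an optimization path (Li et al., 2018). Cheng et al. (2026) turn this picture into a statistic, the **cumulative turn**. They use it to argue that regression onto one frozen target follows a more direct route than supervised fine-tuning (SFT) followed by reinforcement learning.

Their measurements show three patterns. The **total turn** of CBPO-Unified is 58.20°, against 368.75° for SFT→DAPO. The **largest corner** of SFT→DAPO is about 107°. The **dependence on the number of components** has opposite signs: using five or ten components increases the turn of CBPO-Unified and decreases that of SFT→DAPO.

These numbers lack a baseline. A single quadratic objective can produce arbitrarily many near-right-angle turns, because its eigendirections may be learned one after another. A projection can also magnify small turns without limit. It is therefore unclear whether having one objective constrains the plot at all.

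We show that it does, because the PCA plane is selected by the path itself. The increments of a least-squares run have a Gram matrix whose minors are all nonnegative. This property fixes the orientation of every projected simplex and yields one sharp inequality for each of the three patterns. The same property arises when a replay buffer retains every record with its original target and is fitted in each round. The reported CBPO-Unified path satisfies all three inequalities, and the reported SFT→DAPO path violates all three.

## 2 Related Work

**PCA of optimization paths.** Antognini and Sohl-Dickstein (2018) derive Lissajous curves for the PCA of high-dimensional random walks and study a stochastic quadratic model. Mao et al. (2025) analyze the decay of principal variances along the training paths of linear models. Guille-Escuret et al. (2023) and Xu (2026) measure directional regularity in neural-network training. Our results constrain the shape of the plot and hold for arbitrary spectra and finitely many checkpoints, with no limit in the dimension.

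**Horseshoes and total positivity.** Guttman (1950) found oscillation laws for the components of a perfect scale, which in our terms is a path with orthogonal increments. Schriever (1983) connects related patterns to total positivity, and Diaconis et al. (2008) analyze horseshoes for an exponential kernel. Applying Perron's theorem to exterior powers, as we do in Theorem 1, is the method of Gantmacher and Krein (2002). To our knowledge, its application to the increments of gradient descent is new, as are the turning inequalities in Theorem 2.

**Length and curvature.** Gupta et al. (2021) bound the length of gradient paths, with order $\sqrt{\log\kappa}$ for quadratics of condition number $\kappa$. Length does not control turning. We count turns by random hyperplanes, following Milnor (1950). The square-root bound in Proposition 2 parallels the annealing bound of Štefankovič et al. (2009). Our example with discarded data uses the alternating-projection view of continual regression (Evron et al., 2022).

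## 3 Preliminaries

### 3.1 Projected Paths

Let $\theta_0,\ldots,\theta_n\in\mathbb R^d$ be checkpoints with nonzero increments $\delta_i=\theta_i-\theta_{i-1}$. Let $r\ge2$ be the dimension of the span of the increments. For positive weights $w_i$ summing to one, set

$$\bar\theta=\sum_iw_i\theta_i,\qquad \Sigma=\sum_iw_i(\theta_i-\bar\theta)(\theta_i-\bar\theta)^\top .$$

Ordinary PCA uses equal weights, as do all our examples. Write $\sigma_1\ge\cdots\ge\sigma_r>0$ for the nonzero eigenvalues of $\Sigma$, and $v_1,\ldots,v_r$ for orthonormal eigenvectors. Let $P_k$ project onto the span of $v_1,\ldots,v_k$. The cumulative turn with $k$ components is

$$T_k=\sum_{i=1}^{n-1}\angle(P_k\delta_i,P_k\delta_{i+1}).$$

Each summand is a *corner*, and $T=T_r$ is the turn of the unprojected path.

### 3.2 Three Training Schedules

CBPO regresses $\log(\pi_\theta/\pi_{\rm ref})$ onto a frozen target $b$, the scaled reward minus the estimated log-normalizer. We linearize the policy at the reference parameters, as in the kernel view of fine-tuning (Malladi et al., 2023). With $\theta$ denoting the displacement and $\varphi$ the gradient of a response's log-probability, one record has loss $(\langle\varphi,\theta\rangle-b)^2$. The mean loss of a buffer is a convex quadratic. Let $H$ be its Hessian and $\lambda_{\max}$ the largest eigenvalue of $H$.

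**(A) Fixed buffer.** Training starts away from the minimizers and uses one of the following:

- gradient flow;
- full-batch gradient descent with any step sizes $0<\eta_t<1/\lambda_{\max}$;
- heavy-ball momentum $\mu\in(0,1)$, started from rest, with constant step size $0<\eta<(1-\sqrt\mu)^2/\lambda_{\max}$.

Checkpoints are saved at arbitrary distinct times. This schedule models CBPO-Offline and includes every least-squares problem.

**(B) Growing buffer, fitted in each round.** Each round adds arbitrary records, possibly generated by the current policy, and removes none. The round ends at zero loss and saves a checkpoint if the parameters have moved. Updates are linear combinations of the buffer's features, which allows minibatches, momentum, and any replay weights.

**(C) Growing buffer, partially fitted.** The records have orthonormal features and $\theta_0=0$. Each round adds records whose targets are not all zero. It then takes one or more full-buffer gradient steps with $0<\eta_t<1/\lambda_{\max}$ and saves a checkpoint.

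Schedules (B) and (C) are two idealizations of CBPO-Unified.

## 4 The Half-Turn Law

We first identify the property shared by the three schedules. We then derive the shape and turning of the projected path and show how the law fails. Appendix A contains all proofs.

### 4.1 Totally Acute Paths

Call a path **totally acute** if every minor of its Gram matrix $G=[\langle\delta_i,\delta_j\rangle]$ is nonnegative and every $r$ of its increments are linearly independent. The minors of order one say that no two increments form an obtuse angle. Higher minors impose the same condition on oriented areas and volumes.

**Proposition 1 (Shared-target paths).** *Every run of schedule (A), (B), or (C) is totally acute.*

### 4.2 Shape of the Projection

**Theorem 1 (Orientation).** *For a totally acute path and any positive weights, $\sigma_1>\cdots>\sigma_r$. The signs of the principal axes can be chosen so that*

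$$\det\bigl[\langle v_a,\delta_{i_b}\rangle\bigr]_{a,b=1}^k>0\qquad\text{for all }k\le r\text{ and }i_1<\cdots<i_k.\tag{1}$$

*Conversely, a path with linearly independent increments that satisfies (1) for all positive weights is totally acute.*

For $k=1$, Eq. (1) says that the first principal coordinate increases at every checkpoint. For $k=2$, it says that the slopes of successive segments increase. The planar plot is therefore the graph of a convex function. For every $k\ge2$, all time-ordered simplices of projected checkpoints have the same orientation, so these points are the vertices of a cyclic polytope.

### 4.3 Sharp Bounds on Turning

**Theorem 2 (Half-turn law).** *Let the path be totally acute and let $2\le k\le r$.*

*(a) $T_k<(k-1)\pi$. In particular, $T_2<\pi$.*

*(b) Every corner of the two-component plot is at most $\pi/2$.*

*(c) $T_2\le T_k$. In particular, $T_2\le T$.*

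*(d) Under schedule (B), $T_k\ge(k-1)\pi/2$.*

*The constants in (a) and (b) are optimal under each of schedules (A) and (B). The bound in (d) is attained.*

A fully fitted replay buffer thus turns by between 90° and 180° per component beyond the first, whatever records it collects. For comparison, the limiting random-walk parabola has $T_2=2\arctan2\approx126.9^\circ$.

The half-turn limit is created by the projection. Under schedule (B), the unprojected turn is exactly $(n-1)\pi/2$. Under gradient flow, it has the following sharp bound.

**Proposition 2 (Unprojected turning).** *Consider gradient flow on a fixed buffer. Let $\kappa$ be the ratio of the largest to the smallest nonzero eigenvalue of $H$. If the gradient norm falls by a factor $\Gamma$ between the first and last checkpoints, then*

$$T\le\sqrt{\tfrac12\log\kappa\,\log\Gamma}.$$

*For every $c>0$, there are runs with $\kappa\to\infty$ and $\log\Gamma\sim c\log\kappa$ for which the ratio of the two sides tends to one.*

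### 4.4 Stage Switches, Shared Projections, and Finite Replay

**Theorem 3 (Failure of the law).**

*(a) Take any schedule-(A) run on $m$ records in $\mathbb R^m$ with $m$ linearly independent increments, and embed it in $\mathbb R^{m+k}$. Take any polygonal path in $\mathbb R^k$ with $m$ nonzero edges. One can append a second schedule-(A) stage so that, in the top $k$ components of the whole run, the first stage is arbitrarily close to that polygon up to similarity. The records of both stages have a common zero-loss solution.*

*(b) For all large $m$, there are two consecutive schedule-(B) stages, each with $m$ increments of unit length and with the buffer reset between them, for which $T_2=(m-1)\pi$. The corner at the switch is zero.*

*(c) Modify schedule (B) to retain only the last $K$ rounds and to save a checkpoint every $K$ rounds. For every $K$ and $n$, there is a planar run whose corners are all arbitrarily close to $\pi$, although all its records have a common zero-loss solution.*

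*Part (a) also holds when the second stage is a separate run from $\theta_0$ and PCA is fitted to both runs.*

In part (a), the first stage may have arbitrarily small true turning, since its checkpoints may be closely spaced. Choosing a zigzag polygon then violates all of Theorem 2(a)–(c). Part (b) shows that the failure does not require unequal scales. It also shows that the turning caused by a switch need not appear at the switch.

## 5 Comparison with Reported Trajectories

The table compares Theorem 2 with the measurements in Table 5 and the trajectory appendix of Cheng et al. (2026). Bold entries violate the corresponding inequality.

| Quantity | Law | CBPO-Unified | SFT→DAPO | SFT→CBPO-OnPolicy |
|---|---|---|---|---|
| $T_2$ | below 180° | 58.20° | **368.75°** | **355.74°** |
| Largest planar corner | at most 90° | at most 58.20° | **about 107°** | not reported |
| $T_5$ | at least $T_2$ | 69.76° | **295.67°** | **285.91°** |
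| $T_{10}$ | at least $T_2$ | 71.22° | **290.89°** | **279.33°** |

**Agreement.** The inequalities contain no fitted constants, and they separate the unified run from both two-stage runs. The unified values also lie well below the lower bound for schedule (B), which suggests partial fitting between collection rounds.

**Interpretation.** The table is not a test of the theorem. The reported runs train a nonlinear network with minibatches and use a shared projection. By Theorem 3(a), a shared projection can give even a single least-squares run any shape. Fitting PCA to each run separately removes this ambiguity and requires only the Gram matrix of the saved increments. A violation of Theorem 2(a)–(c) would then exclude all three schedules.

## 6 Conclusion

Least-squares training without overshoot draws a convex arc of less than half a turn in its own principal plane. A growing buffer with frozen targets does the same when each round is fitted. Both facts follow from total nonnegativity of the increment Gram matrix, which also gives optimal turning bounds for every number of components. A smooth PCA arc is therefore compatible with an arbitrarily winding path, while more than half a turn certifies a departure from these schedules.

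## 7 Limitations

The training results concern the linearized loss. They do not cover Adam, minibatch noise before convergence, or partially fitted growing buffers with correlated features. We do not claim that $T_k$ is monotone in $k$ beyond Theorem 2(c), and we draw no conclusion about reward from turning.

### Reproducibility Statement

No experiments were run. All reported measurements are taken from Cheng et al. (2026).

## References

- T. Ando. Totally positive matrices. *Linear Algebra and its Applications*, 90, 1987.
- J. Antognini and J. Sohl-Dickstein. PCA of high dimensional random walks with comparison to neural network training. *NeurIPS*, 2018.
- D. Cheng, J. Lu, J. Zhang, H. Jia, and S. Weng. Cross-Behavior Policy Optimization: Unified learning from offline demonstrations and on- and off-policy rollouts via a shared regression target. arXiv:2610.12830, 2026.
- P. Diaconis, S. Goel, and S. Holmes. Horseshoes in multidimensional scaling and local kernel methods. *Annals of Applied Statistics*, 2, 2008.
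- I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.
- F. Gantmacher and M. Krein. *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*. Revised edition, AMS Chelsea, 2002.
- C. Guille-Escuret, H. Naganuma, K. Fatras, and I. Mitliagkas. No wrong turns: The simple geometry of neural networks optimization paths. arXiv:2306.11922, 2023.
- C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 22, 2021.
- L. Guttman. The principal components of scale analysis. In *Measurement and Prediction*. Princeton University Press, 1950.
- H. Li, Z. Xu, G. Taylor, C. Studer, and T. Goldstein. Visualizing the loss landscape of neural nets. *NeurIPS*, 2018.
- S. Malladi, A. Wettig, D. Yu, D. Chen, and S. Arora. A kernel-based view of language model fine-tuning. *ICML*, 2023.
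- J. Mao et al. An analytical characterization of sloppiness in neural networks: Insights from linear models. arXiv preprint, 2025.
- J. Milnor. On the total curvature of knots. *Annals of Mathematics*, 52, 1950.
- D. Štefankovič, S. Vempala, and E. Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. *Journal of the ACM*, 56, 2009.
- Y. Xu. Optimizer-induced low-dimensional drift and transverse dynamics in transformer training. arXiv:2602.23696, 2026.

## A Theoretical Analysis

**Setting and notation.** A matrix is *totally nonnegative* if all its minors are nonnegative, and *totally positive* if all are positive. We use three classical facts.

- Nonnegative bidiagonal matrices are totally nonnegative.
- Products of totally nonnegative matrices are totally nonnegative, by the Cauchy–Binet formula.
- The generalized Vandermonde matrix $[x_b^{t_a}]$ is totally positive when $0<x_1<x_2<\cdots$ and $t_1<t_2<\cdots$.

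For $I=(i_1<\cdots<i_k)$, write $\delta_I=\delta_{i_1}\wedge\cdots\wedge\delta_{i_k}$. The inner product on the exterior power is

$$\langle x_1\wedge\cdots\wedge x_k,\ y_1\wedge\cdots\wedge y_k\rangle=\det[\langle x_a,y_b\rangle].$$

A path is thus totally acute exactly when $\delta_I\ne0$ and $\langle\delta_I,\delta_J\rangle\ge0$ for all $|I|=|J|\le r$. Translating a path changes only the record targets, so our examples may start at any point.

### A.1 The three schedules are totally acute

**Lemma 1 (Step polynomials).** *Let $\lambda_1>\cdots>\lambda_q>0$ and $0<\eta_s<1/\lambda_1$. Set $p_t(\lambda)=\prod_{s<t}(1-\eta_s\lambda)$. For every $N$, the matrix $[p_t(\lambda_a)]_{0\le t\le N,\,a\le q}$ is totally positive.*

**Proof.** Choose $\Lambda>\lambda_1$ with $\alpha_s:=1-\eta_s\Lambda>0$ for all $s<N$. In the variable $x=\Lambda-\lambda$,

$$p_t=\prod_{s<t}(\alpha_s+\eta_sx)=\sum_jE_{tj}x^j.$$

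Let $E'$ be the corresponding coefficient matrix with the factor $s=0$ omitted. Then $E=\operatorname{diag}(1,E')M$, where the rows of $M$ are the coefficients of $1$ and of $\alpha_0x^j+\eta_0x^{j+1}$ for $0\le j<N$. The matrix $M$ is nonnegative and bidiagonal, so $E$ is totally nonnegative by induction. It is triangular with positive diagonal, so its principal minors are positive.

The numbers $x_a=\Lambda-\lambda_a$ are positive and increasing. Expand any minor of $E\,[x_a^j]$ by Cauchy–Binet. Every term is nonnegative, and the term containing the principal minor of $E$ is positive. ∎

**Proof of Proposition 1.**

*Schedule (A).* The initial gradient lies in the range of $H$. Decompose its negative into eigenspaces as $\sum_{a=1}^qc_au_a$. Here $c_a>0$, the $u_a$ are orthonormal, and their eigenvalues satisfy $\lambda_1>\cdots>\lambda_q>0$.

For gradient descent, step $t$ has coordinates $\eta_tc_ap_t(\lambda_a)$. These form a totally positive matrix by Lemma 1. For gradient flow, the velocity has coordinates $c_a(e^{-\lambda_a})^t$, a scaled Vandermonde kernel.

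For momentum, coordinate $a$ of the step satisfies $s_{t+1}=(1+\mu-\eta\lambda_a)s_t-\mu s_{t-1}$, with $s_0=0$ and $s_1=\eta c_a$. Hence

$$s_t=\eta c_a\mu^{(t-1)/2}\,\frac{\sinh t\xi_a}{\sinh\xi_a},\qquad \cosh\xi_a=\frac{1+\mu-\eta\lambda_a}{2\sqrt\mu}>1.$$

The numbers $\xi_a>0$ increase with $a$. Cauchy–Binet applied to $\sinh t\xi=\sum_jt^{2j+1}\xi^{2j+1}/(2j+1)!$ gives total positivity for $t\ge1$.

Increments are sums or integrals of these rows over consecutive time intervals. By multilinearity, their $n\times q$ coordinate matrix $A$ is totally positive. Thus $r=\min(n,q)$, every $r$ increments are independent, and $G=AA^\top$ is totally nonnegative.

*Schedule (B).* Let $U_i$ be the span of the buffer's features at checkpoint $i$, so that $\delta_i\in U_i$. For $j>i$, both $\theta_{j-1}$ and $\theta_j$ meet every target in that buffer. Therefore $\delta_j\perp U_i$, and $G$ is diagonal with positive diagonal entries.

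*Schedule (C).* Let $y_a=\sum b\varphi$, summed over the records added in round $a$. These vectors are nonzero and mutually orthogonal. A record arrives with residual $-b$, and each gradient step multiplies all residuals in the buffer by a common factor in $(0,1)$. Let $\rho_i$ be the product of these factors through round $i$, with $\rho_0=1$. Then

$$\theta_i=\sum_{a\le i}\Bigl(1-\frac{\rho_i}{\rho_{a-1}}\Bigr)y_a,\qquad \delta_i=(\rho_{i-1}-\rho_i)\sum_{a\le i}\frac{y_a}{\rho_{a-1}}.$$

Up to positive row and column scalings, the coordinate matrix of the increments is the lower-triangular matrix of ones. That matrix is invertible and is a product of nonnegative bidiagonal matrices. ∎

### A.2 Orientation of the principal subspaces

**Lemma 2 (Positive expansion).** *For a totally acute path and $k\le r$, the largest eigenvalue of $\wedge^k\Sigma$ is simple. It has a unit eigenvector $\sum_{|I|=k}c_I\delta_I$ with every $c_I>0$.*

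**Proof.** For $S=(s_0<\cdots<s_k)$ in $\{0,\ldots,n\}$, set $w_S=\prod_{i\in S}w_i$ and

$$\omega_S=(\theta_{s_1}-\theta_{s_0})\wedge\cdots\wedge(\theta_{s_k}-\theta_{s_{k-1}})=\sum_{I:\ s_{a-1}<i_a\le s_a\ \forall a}\delta_I.\tag{2}$$

We claim that

$$\wedge^k\Sigma=\sum_Sw_S\,\omega_S\omega_S^\top.\tag{3}$$

Given vectors $x_1,\ldots,x_k$, let $X$ have rows $(1,\langle x_1,\theta_i-\bar\theta\rangle,\ldots,\langle x_k,\theta_i-\bar\theta\rangle)$. Define $Y$ in the same way from $y_1,\ldots,y_k$. Centering gives

$$\det\bigl(X^\top\operatorname{diag}(w)\,Y\bigr)=\det[x_a^\top\Sigma y_b].$$

Subtracting consecutive rows shows that the minor of $X$ on the rows $S$ equals $\langle x_1\wedge\cdots\wedge x_k,\omega_S\rangle$. Cauchy–Binet now proves (3).

By (3), $\wedge^k\Sigma$ has the same nonzero eigenvalues, with multiplicities, as the matrix

$$\Omega_{SS'}=\sqrt{w_Sw_{S'}}\,\langle\omega_S,\omega_{S'}\rangle.$$

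Its entries are nonnegative by (2). Suppose $S'$ is obtained from $S$ by lowering one element by one. The two sums in (2) then share a term $\delta_I$, so $\langle\omega_S,\omega_{S'}\rangle\ge\|\delta_I\|^2>0$. Such moves connect every $S$ to $(0,\ldots,k)$, so $\Omega$ is irreducible.

By the Perron–Frobenius theorem, the largest eigenvalue of $\Omega$ is simple and has a positive eigenvector $(h_S)$. The corresponding eigenvector of (3) is $\sum_Sh_S\sqrt{w_S}\,\omega_S$. Each $\delta_I$ occurs in (2) for $S=(0,i_1,\ldots,i_k)$, so every coefficient is positive. ∎

**Proof of Theorem 1.** The largest eigenvalue of $\wedge^k\Sigma$ is $\sigma_1\cdots\sigma_k$, with eigenvector $v_1\wedge\cdots\wedge v_k$. Its simplicity gives $\sigma_k>\sigma_{k+1}$ for $k<r$. Choose the signs of $v_1,v_2,\ldots$ successively so that these wedge products equal the vectors in Lemma 2. Then

$$\langle v_1\wedge\cdots\wedge v_k,\delta_I\rangle=\sum_Jc_J\langle\delta_J,\delta_I\rangle\ge c_I\|\delta_I\|^2>0,$$

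which is (1). By (2), every time-ordered simplex also projects with positive orientation.

For the converse, fix consecutive indices $J=(j+1,\ldots,j+k)$. Let the weights converge to the uniform distribution on checkpoints $j,\ldots,j+k$. The limiting covariance has rank $k$, and its range is spanned by the increments in $J$. Hence every limit point of $v_1\wedge\cdots\wedge v_k$ is $\pm\delta_J/\|\delta_J\|$. Eq. (1) at $I=J$ selects the positive sign, and Eq. (1) at the other $I$ gives $\langle\delta_I,\delta_J\rangle\ge0$.

Thus all minors of $G$ with consecutive columns and arbitrary rows are nonnegative. An invertible matrix with this property is totally nonnegative (Ando, 1987, Theorem 2.1). ∎

### A.3 The turning inequalities

A standard Gaussian vector $g$ has inner products of opposite signs with nonzero vectors $z,z'$ with probability $\angle(z,z')/\pi$. Writing $\operatorname{sc}$ for the number of sign changes, we obtain

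$$\sum_i\angle(z_i,z_{i+1})=\pi\,\mathbb E\operatorname{sc}\bigl(\langle g,z_1\rangle,\ldots,\langle g,z_n\rangle\bigr).\tag{4}$$

Below, $z_i=P_k\delta_i$, which is nonzero by (1). Lemma 2 gives $v_1=\sum_ic_i\delta_i$ with all $c_i>0$. By (1), the polar angles $\alpha_i$ of $P_2\delta_i$ in the basis $(v_1,v_2)$ satisfy

$$-\pi/2<\alpha_1<\cdots<\alpha_n<\pi/2.$$

**Proof of Theorem 2(a).** Any $k+1$ of the vectors $z_i$, taken in time order, satisfy Cramer's identity

$$\sum_{a=0}^k(-1)^aD_a\,z_{i_a}=0,$$

where $D_a$ is the determinant of the other $k$ vectors. Every $D_a$ is positive by (1). The numbers $\langle g,z_{i_a}\rangle$ therefore cannot strictly alternate in sign. Hence the count in (4) is at most $k-1$ almost surely. It is zero for $g$ in a neighborhood of $v_1$, so the inequality is strict. ∎

**Proof of Theorem 2(b).** Fix $i<n$ and split $v_1=p+q$, where $p=\sum_{j\le i}c_j\delta_j$ and $q=\sum_{j>i}c_j\delta_j$. The polar angle of $P_2p$ is at most $\alpha_i$, and that of $P_2q$ is at least $\alpha_{i+1}$. Both lie in $(-\pi/2,\pi/2)$. The corner $\alpha_{i+1}-\alpha_i$ is therefore at most $\angle(P_2p,P_2q)$.

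Since $p+q$ lies in the principal plane, $(I-P_2)q=-(I-P_2)p$. Consequently

$$\langle P_2p,P_2q\rangle=\langle p,q\rangle+\|(I-P_2)p\|^2\ge0,$$

because $G$ has nonnegative entries. ∎

**Proof of Theorem 2(c).** The vectors $P_2\delta_i$ and $z_i$ have the same positive inner product with $v_1$, and $z_i$ is at least as long. Thus $|\alpha_i|\le\angle(z_i,v_1)$, and

$$T_2=\alpha_n-\alpha_1\le\angle(z_1,v_1)+\angle(v_1,z_n).$$

Projecting the expansion of $v_1$ gives $v_1=\sum_ic_iz_i$. For almost every $g$, some $\langle g,z_i\rangle$ therefore has the sign of $\langle g,v_1\rangle$. The sequence $(z_1,v_1,z_n)$ then produces no more sign changes than $(z_1,\ldots,z_n)$. Applying (4) to both sequences bounds the right-hand side by $T_k$. ∎

**Proof of Theorem 2(d).** The vectors $e_i=\delta_i/\|\delta_i\|$ form an orthonormal basis of the range of $\Sigma$. Set $m_i=\|P_ke_i\|^2$ and $\tau_i=z_i/\|z_i\|$. For every unit vector $u$ in the range of $P_k$,

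$$\sum_im_i=\operatorname{tr}P_k=k,\qquad \sum_im_i\langle u,\tau_i\rangle^2=\sum_i\langle u,e_i\rangle^2=1.\tag{5}$$

Join $\tau_1,\ldots,\tau_n$ by shortest spherical arcs to form a curve of length $T_k$. Suppose that $h=T_k/(k-1)<\pi/2$. Mark the points $u_0,\ldots,u_{k-1}$ at arc lengths $0,h,\ldots,(k-1)h$.

Each $\tau_i$ lies between two consecutive marks, at distances $x$ and $h-x$ along the curve. Its angles to these marks are at most $x$ and $h-x$. Hence

$$\sum_a\langle u_a,\tau_i\rangle^2\ge\cos^2x+\cos^2(h-x)=1+\cos h\,\cos(h-2x)>1.$$

Multiplying by $m_i$ and summing over $i$ gives $k>k$ by (5), a contradiction. ∎

### A.4 Optimality of the constants

**Realizing orthogonal increments.** Let $e_1,\ldots,e_n$ be orthonormal and let $\ell_i>0$. Schedule (B) produces $\delta_i=\ell_ie_i$ when round $i$ adds the record with feature $e_i$ and target $\ell_i$.

Schedule (A) approximates the same path. Take the Hessian $\operatorname{diag}(M^{-2i})$, the minimizer $\sum_i\ell_ie_i$, and unit step sizes starting from zero. Save checkpoint $j\ge1$ at step $M^{2j+1}$. As the integer $M$ grows, coordinate $i$ of that checkpoint tends to $\ell_i$ if $i\le j$ and to zero otherwise. By Theorem 1, the limiting path has distinct principal variances and nonzero projected increments, so all projected corners converge.

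It therefore suffices to consider orthogonal increments. Taking $n=2$ attains (b), and taking $n=k$ attains (d).

**Approaching $(k-1)\pi$.** Take $n=2k-1$ and $0<\varepsilon<1$. Let $\ell_i=1$ for odd $i$ and $\ell_i=1/\varepsilon$ for even $i$. For $i\le j$,

$$(n+1)\Sigma_{ij}=\ell_i\ell_j\,\frac{i(n+1-j)}{n+1}.$$

The fraction is the $(i,j)$ entry of the inverse of $\operatorname{tridiag}(-1,2,-1)$. Listing the odd coordinates first, the matrix $Q=((n+1)\Sigma)^{-1}$ therefore satisfies

$$Q-2I=\begin{pmatrix}0&-\varepsilon B\\-\varepsilon B^\top&-2(1-\varepsilon^2)I\end{pmatrix},$$

where column $a$ of the $k\times(k-1)$ matrix $B$ has ones in rows $a$ and $a+1$ and zeros elsewhere.

The lower-right block is negative definite. Its Schur complement is a positive multiple of $BB^\top$, whose kernel is spanned by the alternating vector. Thus $Q$ has exactly $k-1$ eigenvalues below $2$ and one equal to $2$. Up to sign, the $k$th principal axis is

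$$v_k=k^{-1/2}(e_1-e_3+e_5-\cdots).$$

As $\varepsilon\to0$, $Q$ tends to $\operatorname{diag}(2I,0)$, so $P_{k-1}$ tends to the projection onto the even coordinates. Hence $P_ke_i\to e_i$ for even $i$, and $P_ke_i\to\pm v_k/\sqrt k$ for odd $i$. All $2k-2$ corners tend to $\pi/2$, and $T_k\to(k-1)\pi$. This completes the proof of Theorem 2. ∎

### A.5 Turning before projection

**Proof of Proposition 2.** Let $g(t)=e^{-tH}g(0)$ be the gradient. Set $\tau=g/\|g\|$ and $m=\langle\tau,H\tau\rangle$. Differentiation gives

$$\frac{d}{dt}\log\|g\|=-m,\qquad \dot\tau=-(H-m)\tau,\qquad \dot m=-2\|\dot\tau\|^2.$$

The turning of an inscribed polygon is at most the total curvature $\int\|\dot\tau\|\,dt$ and converges to it as the mesh tends to zero (Milnor, 1950). By Cauchy–Schwarz,

$$T^2\le\int\frac{\|\dot\tau\|^2}{m}\,dt\int m\,dt=\frac12\log\frac{m_{\rm first}}{m_{\rm last}}\,\log\Gamma\le\frac12\log\kappa\,\log\Gamma.$$

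For sharpness, set $a=2c$. Give $g(0)$ the spectral measure $\lambda^{a-1}e^{-2\lambda}\,d\lambda$ on $[1/(R\log R),\log R]$, and run for $s=1+t\in[1,R]$. Under the normalized spectral measure of $g(t)$, the variable $\lambda$ has mean $m$ and standard deviation $\|\dot\tau\|$. The variable $2s\lambda$ has a Gamma$(a)$ law truncated to an interval containing $[2/\log R,\,2\log R]$. As $R\to\infty$, uniformly in $s$,

$$m=\frac{a+o(1)}{2s},\qquad \|\dot\tau\|=\frac{\sqrt a+o(1)}{2s}.$$

The total curvature is therefore asymptotic to $\frac{\sqrt a}{2}\log R$, while $\log\Gamma\sim\frac a2\log R$ and $\log\kappa\sim\log R$. These values match the bound. For each $R$, a finitely supported approximation of the spectral measure and sufficiently dense checkpoints give a finite-dimensional run with the same asymptotics. ∎

### A.6 Constructions that break the law

**Proof of Theorem 3(a).** Let $\zeta_1,\ldots,\zeta_m\in\mathbb R^k$ be the prescribed edges. Since the increments form a basis of $\mathbb R^m$, there are $f_1,\ldots,f_k\in\mathbb R^m$ with $(\langle f_a,\delta_i\rangle)_{a\le k}=\zeta_i$ for all $i$.

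For small $\gamma>0$, the matrix $I-\gamma^2[\langle f_a,f_b\rangle]$ is positive definite. It is therefore the Gram matrix of a basis $g_1,\ldots,g_k$ of $(\mathbb R^m)^\perp$. The vectors $u_a=\gamma f_a+g_a$ are orthonormal. In their span $U$, the projection of $\delta_i$ has coordinates $\gamma\zeta_i$.

Give the second buffer the features $u_1,2u_2,\ldots,ku_k$, with targets chosen so that every initial residual equals $R$. Take $k$ gradient steps of a fixed admissible size and save each one. The Hessian has $k$ distinct eigenvalues on $U$. By the proof of Proposition 1, the new increments are $R$ times a fixed basis of $U$.

As $R\to\infty$, the covariance of all checkpoints divided by $R^2$ tends to a matrix with range $U$. Hence $P_k$ tends to the projection onto $U$, which gives the prescribed picture. The same argument applies if the second run starts at $\theta_0$. Finally, all $m+k$ features are linearly independent, so their targets can be met simultaneously. ∎

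**Proof of Theorem 3(b).** Set $p_j=\sum_{i\le j}e_i$ and $p'_j=\sum_{i\le j}(-1)^ie_i$, and consider the path

$$p_m,\ldots,p_1,\ 0,\ p'_1,\ldots,p'_m.$$

Each half has orthonormal increments and is a schedule-(B) run. Negating the odd coordinates permutes the checkpoints, so $(2m+1)\Sigma$ splits into an odd and an even block. Their respective entries are

$$2\bigl(m+1-\max(i,j)\bigr)\qquad\text{and}\qquad 2\bigl(m+1-\max(i,j)\bigr)-\frac{4(m+1-i)(m+1-j)}{2m+1}.$$

All these entries are positive. After division by $m^2$, the blocks are Riemann discretizations of the kernels $\min(s,t)$ and $\min(s,t)-st$ on $[0,1]$. Their $j$th eigenvalues therefore converge to $((j-\frac12)\pi)^{-2}$ and $(j\pi)^{-2}$.

For large $m$, the first two principal axes are thus the positive leading eigenvectors of the two blocks. Odd increments project to nonzero horizontal segments, and even increments to nonzero vertical segments. Each of the $2m-2$ corners inside the stages equals $\pi/2$. Both increments adjacent to the switch equal $-e_1$, so that corner is zero. ∎

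**Proof of Theorem 3(c).** In the plane of $e_1$ and $e_2$, take two lines through the origin at a small angle $\alpha$. Use their normals as the features of two records with target zero. Present these records alternately, following each with $K-1$ rounds of a neutral record with feature $e_3$ and target zero. Start at a nonzero point of the second line.

Every window contains exactly one non-neutral record. The checkpoints are therefore the alternating orthogonal projections onto the two lines, and consecutive increments form the angle $\pi-\alpha$. The path is planar, so PCA preserves these angles. The origin fits every record. ∎
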